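# Sharp limits on the coding of large odors by globally inhibited random receptor arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simple model of olfactory normalization, a channel is active when its excitation exceeds $\alpha$ times the mean excitation of $N$ channels. With log-normal sensitivities, odors with many ligands silence such an array. We ask how much of this loss the best possible sensitivity distribution can undo. We answer this for independent, identically distributed nonnegative sensitivities, equal ligand concentrations, fixed $\alpha>1$, and $N\to\infty$, without any moment assumption. When an odor grows one ligand at a time to a size $s$ with $N^{k-1}\ll s\ll N^k$, the largest possible mean number of switches of a channel tends to $2k/(\alpha-1)$. The largest area under the activity curve, on a logarithmic size axis, follows the same staircase with step height $\ln[\alpha/(\alpha-1)]$. The largest mean activity that can be sustained at all sizes is asymptotically $w/\ln N$, where $w\in(0,1)$ solves $\alpha we^{1-w}=1$. One-sided stable distributions attain it.

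## I. Introduction

Sensory circuits often compare the input of each neuron with the pooled input of a population. In olfaction, such normalization helps to separate the composition of an odor from its intensity [1]. However, compositions become hard to resolve when odors contain many ligands. Humans then fail to notice single components [2], and unrelated mixtures begin to smell alike [3].

Zwicker related these observations to global inhibition [4]. In his model, the excitations caused by a large odor cluster around their mean, so few of them cross a threshold set above that mean. The argument uses a fixed sensitivity distribution of finite variance. Later models keep the activity stable by other mechanisms, namely receptor antagonism [5] or a fixed number of active channels [6]. Sensitivity distributions have also been optimized, but for the information carried by the receptor layer [7, 8]. To our knowledge, it has not been asked what the best distribution achieves under global inhibition as odors grow.

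Mathematically, this is a question about the sign changes of a random walk. A symmetric walk makes between order $\ln s$ and order $\sqrt s$ of them in $s$ steps on average [9], and the upper order holds without symmetry [10]. These bounds do not use the strength of inhibition or the size of the array. For a single ligand, maximizing the activity is an instance of the problem of Bellec and Fritz [11], who maximize the probability of one linear inequality between i.i.d. variables. Their main example corresponds to four channels and $\alpha=4/3$. Here, one distribution has to serve many sizes at once.

In this paper, we solve this optimization for large arrays. We find that (i) each channel has a fixed budget of switches, which can be renewed only once for every factor $N$ in odor size, and (ii) the activity can be made independent of odor size, but only at a level of order $1/\ln N$ or lower. All proofs are given in the Supporting Information (SI).

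## II. Model of a Globally Inhibited Array

We use the model of Ref. [4] for odors whose ligands have equal concentrations. An odor made of the ligands $1,\dots,s$ produces the excitations, threshold, and activities

$$
e_n(s)=\sum_{i=1}^sS_{ni},\qquad \gamma(s)=\frac{\alpha}{N}\sum_{n=1}^Ne_n(s),\qquad a_n(s)=\mathbf 1\{e_n(s)>\gamma(s)\}. \tag{1}
$$

In particular, $a_n(0)=0$. The inhibition strength $\alpha>1$ is fixed throughout, and we put no cap on the number of available ligands.

The sensitivities $S_{ni}$ are independent with a common distribution $\nu$ on $[0,\infty)$. This distribution is arbitrary. It may have atoms or an infinite mean, and it may depend on $N$ and on the largest size considered. Averages are taken over sensitivity matrices.

We study the two observables plotted against odor size in Figs. 3B and 4B of Ref. [4]. One is the mean Hamming distance $\langle d\rangle_j=\mathbb E\sum_n|a_n(j)-a_n(j-1)|$ caused by adding the $j$th ligand. The other is the mean activity $\langle a\rangle_j=\mathbb E\,a_n(j)$. We accumulate them as

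$$
D(s)=\frac1N\sum_{j=1}^s\langle d\rangle_j,\qquad A(s)=\sum_{j=1}^s\frac{\langle a\rangle_j}{j}. \tag{2}
$$

Thus $D(s)$ is the mean number of times a channel switches while the odor grows, and $A(s)$ is the area under the activity curve on a logarithmic size axis. We write $x\ll y$ if $x/y\to0$ and $x\sim y$ if $x/y\to1$.

## III. Results

### A. Each channel has a limited budget of switches

A distribution can be tailored to respond well near any given odor size. The first result limits the sum of the responses over all sizes.

**Theorem 1.** *In the model of Eq. (1), fix $\alpha>1$ and let $N\to\infty$ with $s=s(N)$.*

*(i) If $N^{k-1}\ll s\ll N^k$ for a fixed integer $k\ge1$, then*

$$
\sup_\nu D(s)\sim\frac{2k}{\alpha-1},\qquad \sup_\nu A(s)\sim k\ln\frac{\alpha}{\alpha-1}. \tag{3}
$$

*(ii) If $\ln s/\ln N\to\infty$, then Eq. (3) holds with $k$ replaced by $\ln s/\ln N$.*

*In each case, one sequence of finitely supported distributions attains both suprema asymptotically.*

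For example, take $\alpha=1.4$ and $s\ll N$. In a large array, a channel then switches at most about five times on average, whatever the sensitivity distribution.

### B. Rare strong interactions renew the budget

The first step of the staircase is attained by sparse binary sensitivities. If an entry is nonzero with a small probability $p$, then on the size scale $1/p$ the excitation of a channel is a Poisson process $\Pi(t)$, while the threshold is close to the line $\alpha t$. The process crosses this line with probability $1/\alpha$ and starts afresh after each return. This gives $1/(\alpha-1)$ activations on average, each followed by a deactivation.

A second class of much stronger and rarer interactions can restart the process. However, the threshold pools $N$ receptors, so it encounters this class at an odor size $N$ times smaller than a typical channel does. To leave the first round undisturbed, the second class must therefore be more than $N$ times rarer. This spacing produces the staircase.

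The harder part of Theorem 1 is that nothing does better. An array could use strong interactions to place a channel almost exactly at threshold, where many weak ligands would then switch it back and forth. Section S4 shows that such tuning gains nothing.

### C. The range of detectable additions is at most linear in $N$

Ref. [4] counts an added ligand as detectable when $\langle d\rangle_j>2$. Let $s_*$ be the largest $s$ for which some distribution meets this criterion at every size $j\le s$.

**Corollary.** *For fixed $\alpha>1$ and large $N$,*

$$
\Big\lfloor\frac{N}{12\alpha}\Big\rfloor\le s_*\le\frac{(2+o(1))\,N}{\alpha-1}. \tag{4}
$$

For a fixed log-normal distribution, the corresponding range grows more slowly than any power of $N$, see SI. The choice of distribution can thus extend the range greatly, but not beyond order $N$.

### D. Stable sensitivities sustain the largest activity

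Larger odors need not have sparser representations. If $\nu$ is the one-sided stable distribution with Laplace transform $e^{-\lambda^\beta}$, $0<\beta<1$, then $e_n(s)$ is distributed as $s^{1/\beta}S_{n1}$. The scale factor cancels in Eq. (1), so the activity pattern has the same distribution at every size. A suitable index makes this code asymptotically the densest one that survives at large sizes.

**Theorem 2.** *In the model of Eq. (1), fix $\alpha>1$ and let $w\in(0,1)$ solve $\alpha we^{1-w}=1$. As $N\to\infty$,*

$$
\sup_\nu\,\inf_{s\ge1}\langle a\rangle_s\;\sim\;\sup_\nu\,\liminf_{s\to\infty}\langle a\rangle_s\;\sim\;\frac{w}{\ln N}. \tag{5}
$$

*The one-sided stable distribution of index $\beta=1-(1-w)/\ln N$ attains this value asymptotically.*

For $\alpha=1.4$, we have $w\approx0.39$. The optimal index balances two effects: a heavier tail makes the channels differ more, but it also lets a few of them raise the common threshold.

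## IV. Discussion

We determined how far the choice of sensitivity distribution can protect large odors from global inhibition. The decline of activity found in Ref. [4] can be removed completely by stable sensitivities. What holds for every distribution are the limits in Eqs. (3) and (5). Both involve $\ln N$, because the threshold samples the tail of the distribution $N$ times more deeply than a single channel does.

For a prescribed linear threshold, the two step heights follow from the maximal ergodic theorem, Spitzer's identity, and the ballot theorem [12–14]. Our contribution concerns the threshold generated by the array itself: the staircase, its optimality, and Theorem 2. The main estimate, Eq. (S4), is in the spirit of Blackwell's renewal theorem [15], but it is uniform over distributions and needs no non-lattice condition.

The results have limits. They are asymptotic in $N$, and we have not assessed their accuracy at biological array sizes. At the edges of the steps, where $s$ is of order $N^k$, they only place the optimum between the neighboring values. Natural odors probe at most the first steps, whereas Theorem 2 concerns unbounded sizes. Finally, we did not treat unequal concentrations, correlated or heterogeneous receptors, or $\alpha\le1$. The quantity $D(s)$ can be measured by presenting nested mixtures, and a value far above Eq. (3) in a large array would point to one of these ingredients or to a different circuit.

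---

# Supporting Information

## S1. Notation and classical tools

For a ligand with sensitivities $S_1,\dots,S_N$, put

$$
X=S_1,\qquad T=\frac1N\sum_nS_n,\qquad Y=X-\alpha T,\qquad v=\alpha-1 .
$$

Channel 1 is active at size $j$ exactly when the random walk $Z_j=Y_1+\dots+Y_j$ is positive. By symmetry, it suffices to study this channel.

Write $S_n=Q(u_n)$, where $Q$ is nonincreasing and the $u_n$ are independent and uniform on $(0,1)$. For $\tau>1$, let $L_\tau=Q(1/\tau)$ and $m(\tau)=\mathbb E[S\wedge L_\tau]$, where $\wedge$ denotes the minimum. Set $L_0=m(0)=0$. The function $m$ is nondecreasing, and since $\mathbb P(S\ge L_\tau)\ge1/\tau$,

$$
\mathbb P(S>L_\tau)\le1/\tau,\qquad L_\tau\le\tau m(\tau),\qquad \operatorname{var}(S\wedge L_\tau)\le\tau m(\tau)^2. \tag{S1}
$$

We use the following published results. In (a)–(c), $y_1,y_2,\dots$ are i.i.d. and integrable, and $\mathcal A$ is the event that some partial sum is positive.

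- **(a)** Maximal ergodic theorem [12]: $\mathbb E[y_1;\mathcal A]\ge0$.
- **(b)** Spitzer's identity [13]: $\sum_jj^{-1}\mathbb P(y_1+\dots+y_j>0)=-\ln(1-\mathbb P(\mathcal A))$.
- **(c)** Lorden's inequality [16]: if $\mathbb Ey_1=-v<0$, the mean number of steps needed to fall below $-x\le0$ is at most $x/v+\mathbb E[(y_1^-)^2]/v^2$.
- **(d)** Ballot theorem [14]: a unit-rate Poisson process satisfies $\mathbb P(\Pi(t)>\alpha t\text{ for some }t)=1/\alpha$.
- **(e)** Selberg's majorant [17]: for a bounded interval $I$ and $\Xi>0$, there is a continuous $f\ge\mathbf 1_I$ with $\int f=|I|+2\pi/\Xi$ whose transform $\hat f(\xi)=\int f(x)e^{i\xi x}dx$ vanishes for $|\xi|>\Xi$.
- **(f)** Lamperti's law [18]: if $S,S'$ are independent one-sided $\beta$-stable variables of the same scale, then $(S/S')^\beta$ has density $\frac{\sin\pi\beta}{\pi\beta}(y^2+2y\cos\pi\beta+1)^{-1}$ on $y>0$.

If $x_i\ge0$ are i.i.d. with mean $m<b$, then (a) applied to $y_i=x_i-b$ gives $\mathbb P(\mathcal A)\le m/b$. By (b),

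$$
\sum_j\frac1j\,\mathbb P(x_1+\dots+x_j>bj)\le-\ln(1-m/b). \tag{S2}
$$

**Windows.** Put $\rho=(2s)^{1/k}$ in case (i) of Theorem 1 and $\rho=N/\ln N$ in case (ii). Then $1\ll\rho\ll N$. The range $(0,2s]$ is covered by the first $k$, respectively $(1+o(1))\ln s/\ln N$, of the windows

$$
(0,\rho],\quad(\rho,\rho^2],\quad(\rho^2,\rho^3],\ \dots
$$

For the upper bounds in Theorem 1, it suffices to show that each window contributes at most one step height plus $o(1)$, uniformly in the window and in $\nu$.

## S2. Distributions that attain the staircase

**The limiting process.** Every positive excursion of $\Pi(t)-\alpha t$ ends exactly at zero. By (d) and the strong Markov property, the mean number of these excursions is $\sum_{i\ge1}\alpha^{-i}=1/v$. The mean number of switches is therefore $2/v$.

Next, apply (b) to this process sampled on a dyadic grid, and let the mesh tend to zero. The function $\mathbb P(\Pi(t)>\alpha t)/t$ is bounded, piecewise continuous, and exponentially decaying, so the Riemann sums converge. With (d), this gives

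$$
\int_0^\infty\mathbb P(\Pi(t)>\alpha t)\,\frac{dt}t=\ln\frac\alpha{\alpha-1}.
$$

**The construction.** For $l=1,\dots,k$, let $S$ take the value $x_l$ with probability $p_l$, where

$$
p_l=\omega^{-l}N^{1-l},\qquad x_l=\omega^l/p_l,
$$

and let $S=0$ otherwise. In case (i), let $\omega\to\infty$ so slowly that $sp_k\to\infty$. In case (ii), take $\omega=\ln N$ and $k=\lfloor\ln s/\ln(\omega N)\rfloor\sim\ln s/\ln N$, which also gives $sp_k\to\infty$.

Fix $t>0$ and consider the first $\lfloor t/p_l\rfloor$ ligands.

- An entry of level above $l$ occurs in some channel with probability at most $2t/\omega$.
- The levels below $l$ contribute at most $2(1+\alpha)t/\omega$ to $Z/x_l$ in mean absolute value.
- The number of level-$l$ entries in all channels, divided by $N$, has mean $t+o(1)$ and variance at most $t/N$.
- The level-$l$ entries of channel 1 converge to a Poisson process, since $p_l\le1/\omega$.

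Hence the finite-dimensional distributions of $Z_{\lfloor t/p_l\rfloor}/x_l$ converge to those of $\Pi(t)-\alpha t$, uniformly in $l$.

Take a finite grid $0<t_1<\dots<t_r$ with no $\alpha t_i$ an integer. The signs on this grid converge jointly, and their changes bound the number of switches from below. By bounded convergence, the sizes between $t_1/p_l$ and $t_r/p_l$ contribute $\int_{t_1}^{t_r}\mathbb P(\Pi(t)>\alpha t)\,dt/t+o(1)$ to $A$. For large $N$, these size ranges are disjoint for different $l$ and lie below $s$. Summing over $l$, and then refining and extending the grid, proves both lower bounds in Theorem 1.

## S3. Bounds on the channel activity

**Lemma.** *Let $\epsilon>0$ satisfy $\alpha':=\alpha(1-\epsilon)-\epsilon>1$. Let $\tau_0\le\tau_1\le\tau_2$, with $\tau_1>1$ and either $\tau_0=0$ or $\tau_0>1$, and write $m_i=m(\tau_i)$. For $0\le x<y$,*

$$
\sum_{x<j\le y}\frac{\langle a\rangle_j}j\le\ln\frac{\alpha'm_2-m_0}{\alpha'm_2-m_1}+\frac y{\tau_1}+\frac{2(\tau_0+\tau_2/N)}{\epsilon^2\max(x,1)}, \tag{S3}
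$$

*where the logarithm is read as zero if $m_2=0$.*

*Proof.* If $Z_j>0$, one of the following events occurs, where $i$ runs over $1,\dots,j$:

1. Some $X_i$ exceeds $L_{\tau_1}$.
2. $\sum_i(X_i\wedge L_{\tau_0})>(1+\epsilon)jm_0$.
3. $N^{-1}\sum_{n,i}(S_{ni}\wedge L_{\tau_2})<(1-\epsilon)jm_2$.
4. $\sum_i(X_i\wedge L_{\tau_1}-X_i\wedge L_{\tau_0})>j(\alpha'm_2-m_0)$.

By Eq. (S1) and Chebyshev's inequality, the first three have probabilities at most $j/\tau_1$, $\tau_0/(\epsilon^2j)$, and $\tau_2/(N\epsilon^2j)$. Divide by $j$ and sum, using $\sum_{j>x}j^{-2}\le2/\max(x,1)$. For the fourth event, use Eq. (S2). ∎

**Upper bound on $A$.** Each window $(x,y]$ of Section S1 has $y=\rho\max(x,1)$. Choose $\tau_0=0$ and $\tau_1=\tau_2=y\sqrt{N/\rho}$. The right side of Eq. (S3) is then at most

$$
\ln\frac{\alpha'}{\alpha'-1}+\Big(1+\frac2{\epsilon^2}\Big)\sqrt{\rho/N}.
$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves the upper bound on $A$ in Theorem 1.

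**Proof of Theorem 2.** The function $c/(\alpha e^c-1)$ on $c\ge0$ is maximal where $\alpha e^c(1-c)=1$. Its maximum is therefore $w$, attained at $c=1-w$.

For the lower bound, take the stable distribution with $\beta=1-c/\ln N$, where $c>0$. Channel 1 is active when $(N-\alpha)e_1>\alpha\sum_{n\ge2}e_n$. By stability, at every size,

$$
\langle a\rangle_s=\mathbb P\big((S/S')^\beta>x_N\big),\qquad x_N=(N-1)\Big(\frac\alpha{N-\alpha}\Big)^\beta\to\alpha e^c>1 .
$$

By (f) and dominated convergence,

$$
\langle a\rangle_s\ln N\to c\int_{\alpha e^c}^\infty\frac{dy}{(y-1)^2}=\frac c{\alpha e^c-1}.
$$

The choice $c=1-w$ gives the limit $w$.

For the upper bound, let $a_0>0$. Suppose that for arbitrarily large $N$ some $\nu$ satisfies $\langle a\rangle_j\ge a_0/\ln N$ for all large $j$. Fix $0<a_1<a_0$, an integer $h\ge2$, and $\epsilon$ as in the Lemma. The numbers $M_i=m(N^{i/h})$ are positive for large $i$, because $\nu$ is not concentrated at zero. Apply Eq. (S3) with

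$$
(\tau_0,\tau_1,\tau_2)=\big(N^{i/h},N^{(i+1)/h},N^{(i+h)/h}\big),\qquad x=\tau_0\ln N,\qquad y=\tau_1/\ln N .
$$

Uniformly in large $i$, the left side is at least $a_0/h-o(1)$ and the two error terms are $O(1/\ln N)$. So there are an $N$ and an $i_0$ such that the logarithm is at least $a_1/h$ for all $i\ge i_0$. Equivalently,

$$
M_{i+1}-M_i\ge(1-e^{-a_1/h})(\alpha'M_{i+h}-M_i)\qquad(i\ge i_0).
$$

We now use the ratio argument from the oscillation theory of delay equations [19]. Define $c\ge0$ by $e^{c/h}=\inf_{i\ge i_0}M_{i+1}/M_i$, so that $M_{i+h}\ge e^cM_i$. Dividing by $M_i$ and taking the infimum gives $e^{c/h}-1\ge(1-e^{-a_1/h})(\alpha'e^c-1)$. Hence

$$
h(1-e^{-a_1/h})\le\sup_{c\ge0}\frac{c\,e^{c/h}}{\alpha'e^c-1}.
$$

As $h\to\infty$, the function on the right converges uniformly to $c/(\alpha'e^c-1)$. Letting then $\epsilon\to0$ and $a_1\to a_0$ yields $a_0\le w$. ∎

## S4. Bound on the number of switches

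Let the ligands arrive at the times of an independent unit-rate Poisson process, and write $Z_t$ for the resulting walk in continuous time. An *upcrossing* of $z$ is a time with $Z_{t-}\le z<Z_t$. Define

$$
W(t_0,t_1)=\sup_z\,\mathbb E\,\#\{\text{upcrossings of }z\text{ during }(t_0,t_1]\}.
$$

Every deactivation follows an activation, so $D(s)\,\mathbb P(\Pi(2s)\ge s)\le2W(0,2s)$. The probability tends to one. The upper bound on $D$ in Theorem 1 therefore follows by applying the next statement to the windows of Section S1.

**Proposition.** *Uniformly in $\nu$,*

$$
W(t_0,t_1)\le\frac1{\alpha-1}+o(1) \tag{S4}
$$

*in each of two limits: for an initial window, with $t_0=0$ and $1\le t_1\ll N$; and for a late window, with $0<t_0<t_1$ and $\delta:=(1+t_1/N)/t_0\to0$.*

*Proof.* Fix a small $\epsilon>0$. Constants $C$ depend only on $\alpha$, while $c_\epsilon$ and $C_\epsilon$ may also depend on $\epsilon$. Limits are taken at fixed $\epsilon$.

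Put $q=\epsilon/t_1$ and $L=Q(q)$. On average, at most $\epsilon$ ligands with $X>L$ arrive by time $t_1$. If $L=0$, only these can cause upcrossings, and we are done. Otherwise, rescale the sensitivities so that $\mathbb E[S\wedge L]=1$, and set

$$
T'=\frac1N\sum_n(S_n\wedge L),\qquad Y'=X\wedge L-\alpha T',\qquad\theta=\frac1{Nq},\qquad H=1+\theta .
$$

By Eq. (S1), $T'$ has mean 1 and variance at most $\theta$. Thus $\mathbb EY'=-v$ and $\mathbb E[(Y'^-)^2]\le\alpha^2H$. Moreover, $Y\le Y'$ unless $X>L$.

**Initial window.** Here $\theta\to0$. Applying (a) to $Y'$ gives $\alpha\mathbb E[T';\mathcal A]\le1$, so $\mathbb P(\mathcal A)\le1/\alpha+\sqrt\theta$. From any stopping time at which $Z\le z$, the walk therefore exceeds $z$ within a further time $t_1$ with probability at most $p=1/\alpha+\sqrt\theta+\epsilon$. Hence $W(0,t_1)\le p/(1-p)$. Since $\epsilon$ is arbitrary, Eq. (S4) follows.

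**Late window.** Here $H/t_0\le\delta/\epsilon\to0$. We first bound the time the walk spends in an interval, and then convert this into a bound on upcrossings.

*Step 1: A coarse occupation bound.* We claim that every bounded interval $I$ satisfies

$$
\int_0^{2t_1}\mathbb P(Z_t\in I)\,dt\le(1+2\epsilon)\Big(\frac{|I|}v+\frac{\alpha^2H}{v^2}\Big). \tag{S5}
$$

Consider first the walk with steps $X\wedge L-\alpha T\le Y'$. Cut it into i.i.d. cycles at its strict descending ladder epochs. Its mean occupation measure is the convolution of two measures. One is the occupation measure of a cycle, whose mass is the mean cycle length. The other is the renewal measure of the ladder points, which gives any interval of length $x$ at most the mean number of ladder points in $[-x,0]$, including the origin.

By Wald's identity, the product of these two means is the mean time needed to fall below $-x$. This time is no longer than for the walk with steps $Y'$. By (c), the mean time spent in $I$ is thus at most $|I|/v+\alpha^2H/v^2$, from any starting point.

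The walk $Z$ has the same increments between arrivals with $X>L$. Restarting after each such arrival, of which at most $2\epsilon$ are expected, gives Eq. (S5).

*Step 2: A finer scale.* For $q\le u<1$, let $F_u=\{\min_nu_n>u\}$. The function $\mathbb E[T;F_u]=(1-u)^{N-1}\int_u^1Q$ is continuous and decreases to zero. Let $u_*$ be the smallest $u\ge q$ at which it is at most $\epsilon$, and put

$$
F=F_{u_*},\qquad\ell=1+\frac1{Nu_*}\le H .
$$

Given $F$, the sensitivities are i.i.d., have mean at most 1, and are bounded by $Q(u_*)\le1/u_*$. Hence $\mathbb E[T^2\mid F]\le\ell\,\mathbb E[T\mid F]$. Also, $\mathbb P(F^c)\le\min(1,Nu_*)$. It follows that

$$
\mathbb P(F^c)\le2/\ell,\qquad\mathbb E[X;F]=\mathbb E[T;F]\le\epsilon,\qquad\mathbb E[T^2;F]\le\epsilon\ell. \tag{S6}
$$

*Step 3: Occupation at the finer scale.* We claim that, for small $\delta$,

$$
\Gamma(I):=\int_{t_0/2}^{t_1}\mathbb P(Z_t\in I)\,dt\le\Big(\frac1v+C\epsilon\Big)|I|+C\ell. \tag{S7}
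$$

If $u_*=q$, then $\ell=H$ and this follows from Eq. (S5). Otherwise $\mathbb E[T;F]=\epsilon$, and Eq. (S6) gives $\mathbb E[T;T\le y]\ge\epsilon/2$ for all $y\ge2\ell$.

Let $\Psi(\xi)=\mathbb E[1-e^{i\xi Y}]$ and $R=\operatorname{Re}\Psi\ge0$, so that $\mathbb Ee^{i\xi Z_t}=e^{-t\Psi}$. Take $0<\xi\le\Xi:=1/(2\alpha\ell)$ and $y=1/(\alpha\xi)$. We split $\operatorname{Im}\Psi=-\mathbb E\sin\xi Y$ according to the size of $T$.

On $\{T\le y\}$ we have $\xi Y\ge-1$, and $\sin x\le x+1-\cos x$ holds for $x\ge-1$. The symmetry between channels gives $\mathbb E[Y;T\le y]=-v\,\mathbb E[T;T\le y]$. On $\{T>y\}$ we use the Cauchy–Schwarz inequality and $\sin^2x\le2(1-\cos x)$. Together,

$$
\operatorname{Im}\Psi\ge\tfrac12v\epsilon\xi-R-\sqrt{2R\,\mathbb P(T>y)} .
$$

Furthermore, $\mathbb P(T>y)\le\mathbb P(T\ne T')+\mathbb P(T'>y)\le2/H+\alpha\xi$. Thus $\frac12v\epsilon\xi\le2|\Psi|+\sqrt{2|\Psi|(2/H+\alpha\xi)}$. Since $|\Psi|$ is even,

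$$
|\Psi(\xi)|\ge c_\epsilon|\xi|\min(1,H|\xi|)\qquad(|\xi|\le\Xi). \tag{S8}
$$

Let $\chi$ equal 1 on $[t_0/2,t_1]$, vanish outside $(0,2t_1)$, and be linear in between. The measure $G=\int\chi(t)\,\mathbb P(Z_t\in\cdot)\,dt$ dominates $\Gamma$. Integrating $\hat G=\int\chi e^{-t\Psi}dt$ by parts once and twice gives

$$
|\hat G|\le\min\Big(\frac2{|\Psi|},\frac6{t_0|\Psi|^2}\Big).
$$

Let $\varphi$ be the uniform density on $[-H/\epsilon,H/\epsilon]$. By Eq. (S5), $G*\varphi$ has density at most $1/v+C\epsilon$. Since $|1-\hat\varphi|\le C_\epsilon\min(1,H^2\xi^2)$, Eq. (S8) yields

$$
\int_{-\Xi}^\Xi|\hat G\,(1-\hat\varphi)|\,d\xi\le C_\epsilon\int_{\mathbb R}\min\Big(H,\frac1{t_0\xi^2}\Big)d\xi=4C_\epsilon\sqrt{H/t_0}\to0 .
$$

Now take $f$ from (e). Because $|\hat f|\le\int f$, Fourier inversion gives

$$
G(I)\le\int f\,dG\le\int f\,d(G*\varphi)+o(1)\int f\le\Big(\frac1v+C\epsilon+o(1)\Big)(|I|+4\pi\alpha\ell).
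$$

This proves Eq. (S7).

*Step 4: Upcrossings by strong ligands.* Call a ligand *weak* if $F$ holds and $X\le\ell$, and *strong* otherwise. By Eq. (S6), strong ligands arrive at a rate of at most $r:=3/\ell$. Note that $rt_0\ge3t_0/H\to\infty$.

Ligands with $X>L$ cause at most $\epsilon$ upcrossings on average. The other strong ligands that can cause one have $X\le L$ and $Y>0$. Pad this class with jumps of size zero so that its rate is exactly $r$. Then

$$
Z_t=Z_t^\circ+V_{\Pi(rt)},
$$

where $Z^\circ$ collects all other ligands, $V$ is a nondecreasing random walk, and $Z^\circ,V,\Pi$ are independent. The mean step of $V$ is at most $\mathbb E[X;X\le L]/r\le1/r$.

Fix $z$ and $t\ge t_0$. Let $\pi_j$ be the Poisson weights of mean $rt$, and let $b_j=\mathbb P(Z_t^\circ+V_j\le z<Z_t^\circ+V_{j+1})$. This class causes upcrossings at the rate $r\sum_j\pi_jb_j$. Put $h=\lceil1/\epsilon\rceil$ and let $V'$ be an independent copy of $V$. Since $V$ is monotone,

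$$
\sum_jb_j\le1,\qquad\mathbb P(Z_t\le z<Z_t+V'_h)=\sum_jb_j\sum_{i=0}^{h-1}\pi_{j-i},
$$

where weights with negative index are zero.

If $j\ge(1-\frac\epsilon{4h})rt$ and $rt$ is large, then $\pi_j/\pi_{j-i}\le(rt/(j-h))^i\le1+\epsilon$ for $0\le i<h$. For smaller $j$, the Poisson tail bound gives $\pi_j\le e^{-c_\epsilon rt}$. The upcrossing rate is therefore at most

$$
(1+\epsilon)\frac rh\,\mathbb P(Z_t\le z<Z_t+V'_h)+re^{-c_\epsilon rt}.
$$

Integrate over $(t_0,t_1]$ and apply Eq. (S7) to $(z-V_h',z]$. The mean number of upcrossings by strong ligands is at most

$$
\epsilon+(1+\epsilon)\frac rh\Big[\Big(\frac1v+C\epsilon\Big)\frac hr+C\ell\Big]+o(1)\le\frac1v+C\epsilon. \tag{S9}
$$

*Step 5: Upcrossings by weak ligands.* At the given $N$, define

$$
\mathcal U(t_0)=\sup_\nu\sup_{t\le t_0}W(t,2t).
$$

This is finite, since it is at most $t_0$. Split $Z=Z^{\rm w}+Z^{\rm s}$ into its independent weak and strong parts. Put $K=\ell/\epsilon$, so that $K/t_0\to0$. Let $J_z$ be the number of upcrossings of $z$ by $Z^{\rm w}$ during $(K,2K]$, and let $g(z)=\mathbb EJ_z$. We first show that

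$$
g(z)\le C\,(1+\mathcal U(t_0))\min(1,\ell^2/z^2). \tag{S10}
$$

The ligands satisfying $F$ form another instance of the model, with a conditioned sensitivity distribution and a slower clock. Those with $X>\ell$ arrive at a rate of at most $\epsilon/\ell$. With probability at least $e^{-2}$, independently of $Z^{\rm w}$, none of them arrives by time $2K$. Hence $g(z)\le e^2\,\mathcal U(t_0)$ for all $z$.

Let $B$ be the sum of $|Y|$ over the weak ligands up to time $2K$. By Eq. (S6),

$$
\mathbb EB^2\le\big(2K(1+\alpha)\epsilon\big)^2+2K(1+\alpha^2)\epsilon\ell\le C\ell^2 .
$$

An upcrossing of $z$ forces $B\ge|z|$, so $z^2g(z)\le\mathbb E[J_zB^2]$. Expand $B^2$ into a sum over single arrivals and pairs of arrivals. By the Mecke formula [20], the mean of such a sum is obtained by inserting one or two fixed arrivals into the process and integrating them against the Poisson intensity.

After this insertion, $J_z$ is at most 2 plus the upcrossing counts of the original path at three fixed levels. Its mean is therefore at most $2+3e^2\,\mathcal U(t_0)$. Thus $\mathbb E[J_zB^2]\le(2+3e^2\,\mathcal U(t_0))\,\mathbb EB^2$, which proves Eq. (S10).

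Next, we show that the strong part can be frozen for a time $2K$ at bounded cost. Poisson weights satisfy $\ln[\pi_j(\lambda)/\pi_j(\lambda')]\le(\lambda-\lambda')(j-\lambda')/\lambda'$. For $\lambda_-\le\lambda\le\lambda_+$, choose $\lambda'=\lambda_-$ if $j\le\lambda$ and $\lambda'=\lambda_+$ otherwise. This gives

$$
\pi_j(\lambda)\le e^{(\lambda_+-\lambda_-)^2/\lambda_-}\big[\pi_j(\lambda_-)+\pi_j(\lambda_+)\big].
$$

Pad the strong ligands to rate $r$, and take $\lambda_-=rt$ and $\lambda_+=r(t+2K)$ with $t\ge t_0/2$. The exponent is $36/(\epsilon^2rt)\to0$. So, for small $\delta$,

$$
\operatorname{law}(Z^{\rm s}_{t+\tau})\le2\operatorname{law}(Z^{\rm s}_t)+2\operatorname{law}(Z^{\rm s}_{t+2K})\qquad(0\le\tau\le2K).
$$

Let $\phi(x)=\mathbb P(x\le z<x+Y,\ \text{the ligand is weak})$, and let $\Gamma'=\Gamma+\Gamma*\operatorname{law}(Z^{\rm s}_{2K})$. For each $\tau\in[K,2K]$, the mean number of upcrossings of $z$ by weak ligands is

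$$
\int_{t_0}^{t_1}\mathbb E\phi(Z_t)\,dt\le\int_{t_0/2}^{t_1}\mathbb E\phi(Z_{t+\tau})\,dt\le2\int\mathbb E\phi(x+Z^{\rm w}_\tau)\,\Gamma'(dx).
$$

Averaging over $\tau$ turns the right side into $\frac2K\int g(z-x)\,\Gamma'(dx)$. By Eq. (S7), $\Gamma'$ gives mass at most $C\ell$ to every interval of length $\ell$. Summing Eq. (S10) over such intervals bounds the weak upcrossings by

$$
\frac{C\ell}K(1+\mathcal U(t_0))=C\epsilon\,(1+\mathcal U(t_0)). \tag{S11}
$$

*Step 6: Closing the estimate.* By Eqs. (S9) and (S11), there are $C_0=C_0(\alpha)$ and $\delta_\epsilon>0$ such that, for every $\nu$,

$$
W(t_0,t_1)\le\frac1v+C_0\epsilon\,(1+\mathcal U(t_0))\qquad\text{whenever }\delta\le\delta_\epsilon. \tag{S12}
$$

Fix a small $\epsilon_0\le1/(2C_0)$, write $\delta_0=\delta_{\epsilon_0}$, and let $N\ge4/\delta_0$. Eq. (S12) then applies to every window $(t,2t]$ with $t\ge2/\delta_0$. For smaller $t$, we have $W(t,2t)\le2/\delta_0$. Taking suprema gives

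$$
\mathcal U(t_0)\le\max\Big(\frac2{\delta_0},\ \frac1v+\frac12+\frac12\,\mathcal U(t_0)\Big).
$$

Since $\mathcal U(t_0)$ is finite, it is at most $\max(2/\delta_0,1+2/v)$, which depends only on $\alpha$. The condition on $N$ holds for small $\delta$, because $\delta\ge1/N$. Inserting this bound into Eq. (S12) and letting $\epsilon\to0$ proves the Proposition and completes the proof of Theorem 1. ∎

## S5. Range of detectable additions

**Upper bound.** Suppose that $\langle d\rangle_j>2$ for all $j\le s=\lceil(2+\epsilon)N/v\rceil$. Then $D(s)>(4+2\epsilon)/v$. For large $N$, this contradicts the bound $D(s)\le D(\lfloor N^{3/2}\rfloor)\le4/v+o(1)$ from Theorem 1.

**Lower bound.** Let $S=1$ with probability $3/N$ and $S=0$ otherwise, and let $j\le N/(12\alpha)$. The event that $S_{nj}=1$ and $e_n(j-1)=0$ has probability at least $\frac3N\cdot\frac34$. Independently of it, the total excitation of the other channels has mean and variance at most $N/(4\alpha)$. Given this event, $\gamma(j)<1$ therefore holds with probability $1-o(1)$, and channel $n$ then switches on. Hence $\langle d\rangle_j\ge\frac94-o(1)>2$, which completes the proof of Eq. (4).

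**Log-normal sensitivities.** For a fixed log-normal distribution, $Y$ has a fixed negative mean, and each of its moments is bounded uniformly in $N$. Markov's inequality for the $2p$th central moment of $Z_j$ gives $\langle a\rangle_j\le C_pj^{-p}$ for every integer $p\ge1$. Since $\langle d\rangle_j\le N(\langle a\rangle_j+\langle a\rangle_{j-1})$, the criterion $\langle d\rangle_j>2$ forces $j=O(N^{1/p})$ for every $p$.

## References

1. S. R. Olsen, V. Bhandawat, and R. I. Wilson, Neuron **66**, 287 (2010).
2. A. Jinks and D. G. Laing, Perception **28**, 395 (1999).
3. T. Weiss et al., Proc. Natl. Acad. Sci. USA **109**, 19959 (2012).
4. D. Zwicker, *Normalized neural representations of natural odors*, arXiv:1608.01179 (2016).
5. G. Reddy, J. D. Zak, M. Vergassola, and V. N. Murthy, eLife **7**, e34958 (2018).
6. D. Zwicker, PLoS Comput. Biol. **15**, e1007188 (2019).
7. D. Zwicker, A. Murugan, and M. P. Brenner, Proc. Natl. Acad. Sci. USA **113**, 5570 (2016).
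8. S. Qin, Q. Li, C. Tang, and Y. Tu, Proc. Natl. Acad. Sci. USA **116**, 20286 (2019).
9. P. Erdős and G. A. Hunt, Pacific J. Math. **3**, 673 (1953).
10. R. Siegmund-Schultze and H. von Weizsäcker, *Level crossing probabilities I*, arXiv:math/0406392.
11. P. C. Bellec and T. Fritz, *On maximizing the probability of a linear inequality between iid random variables*, arXiv:2412.15179.
12. A. M. Garsia, J. Math. Mech. **14**, 381 (1965).
13. F. Spitzer, Trans. Amer. Math. Soc. **82**, 323 (1956).
14. L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes* (Wiley, 1967).
15. D. Blackwell, Pacific J. Math. **3**, 315 (1953).
16. G. Lorden, Ann. Math. Statist. **41**, 520 (1970).
17. J. D. Vaaler, Bull. Amer. Math. Soc. **12**, 183 (1985).
18. J. Lamperti, Trans. Amer. Math. Soc. **88**, 380 (1958).
19. I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations* (Oxford University Press, 1991).
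20. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Ch. 4.
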